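\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\title{\bf Generalised Linear Models Driven by Unspecified Latent Processes: Dispersion Estimation and Minimax Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the dispersion of a generalised linear model driven by a multiplicative latent process can be estimated without a parametric law for that process. We treat the variance functions $V(\mu)=\mu^\gamma$ with known $\gamma=0$ or $\gamma>1$. If $\gamma\neq2$ and the regression mean varies, an explicit estimator is $\sqrt n$-consistent under moment and mixing conditions. If $\gamma=2$, the gamma case, no choice of covariates identifies the dispersion. For this case we take the latent process to be a Markov chain with unknown kernel, subject to mixing, tail, positive-dependence and smoothness conditions, and determine the minimax rate, including its logarithmic factor. The rate is governed by the half-angle $A$ of a sector to which certain latent densities extend analytically. It is logarithmic for $A=0$, it is $n^{-2A/(2A+\pi)}$ times an explicit power of $\log n$ for $0<A<\pi/2$, and it is $n^{-1/2}$ exactly when $A\geq\pi/2$. Serially dependent log-normal AR(1), gamma AR(1) and finite-variance squared ARCH(1) processes satisfy the conditions with $A=\pi/2$, and a single estimator is asymptotically normal under all three.
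\end{abstract}

\section{Introduction}\label{sec:intro}

Regression for time series with a latent source of dependence goes back to \citet{zeger}, who modelled counts. \citet{ddw} and \citet{dw} proved, for Poisson and one-parameter exponential family responses, that the ordinary generalised linear model (GLM) estimator remains asymptotically normal when the latent process is ignored. \citet{bc} brought an unknown dispersion $\phi$ into this theory through the model
\begin{equation}\label{model}
Y_t|\nu_t\sim\mbox{EF}(\mu_t\nu_t,\phi),\qquad \mu_t=h({\bf x}_{nt}^\top\bb),\qquad E(\nu_t)=1,
\end{equation}
with gamma responses as the leading new example. Related moment-based approaches are those of \citet{hj} and \citet{maia}.

Model (\ref{model}) has two sources of variation, and $\phi$ determines how the total is divided between them. Estimating $\bb$ needs no model for $\{\nu_t\}$. To estimate $\phi$, however, \citet{bc} first choose a parametric latent process and then match moments. The choice matters: for their glacial varve series, two autoregressive specifications give $\widehat\phi=0.123$, while the ARCH specification gives a negative value. This raises the question of whether the data can determine $\phi$ without such a choice.

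For independent observations the known results are discouraging. \citet{ish} showed that the parametric rate fails in semiparametric gamma mixtures, and \citet{bm} found slow minimax rates for the noise level in a convolution model. Dependence helps with identification \citep{hs}. The closest work is that of \citet{gll}, who identify a Markov signal under additive noise of unknown law, construct consistent estimators, and leave rates open. They require the signal to have a finite Laplace transform on the whole line, which fails for the logarithms of the gamma AR(1) and squared ARCH(1) processes. \citet{gll2} obtain logarithmic rates for the signal density from independent multivariate observations.

Our aim is to answer the question for the power variance functions $V(\mu)=\mu^\gamma$ used by \citet{bc}. The results are the following.
(i) For $\gamma=0$ and for every $\gamma>1$ other than $2$, variation in $\mu_t$ yields a $\sqrt n$-consistent estimator of $\phi$. Only moment and mixing conditions are placed on the stationary latent process (Theorem \ref{thm:tweedie}). For $\gamma=2$ this is impossible.
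(ii) For gamma responses, we find the minimax rate over nonparametric classes of latent Markov chains, defined by the mixing, tail, dependence and smoothness conditions (C1)--(C3) below (Theorems \ref{thm:upper} and \ref{thm:lower}). The parametric rate is attainable exactly when the class imposes analyticity on at least the half-plane $\mbox{Re}\,\nu>0$.
(iii) The three latent processes of \citet{bc} meet this requirement whenever they are serially dependent, and the gamma AR(1) process lies on the boundary. One estimator, which does not need to know which process is present, is asymptotically normal under each of them (Theorem \ref{thm:examples}).

Section \ref{sec:model} sets out the model, and Section \ref{sec:tweedie} treats non-gamma responses. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds for gamma responses. Section \ref{sec:examples} applies them to the three latent processes, and Section \ref{sec:end} concludes.

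\section{Model specification}\label{sec:model}

Write $\mbox{EF}(\mu,\phi)$ for the exponential dispersion law with mean $\mu$ and variance $\phi\mu^\gamma$, where $\gamma\geq0$ is known. These laws exist for $\gamma=0$ and $\gamma\geq1$ \citep[Chapter 4]{jor}. We omit $\gamma=1$, where $\phi$ is just the span of the support. The latent process $\{\nu_t\}_{t\in\mathbb Z}$ is positive and strictly stationary, with strong mixing coefficients $\alpha(t)$. Given this process, $Y_1,\ldots,Y_n$ are independent and follow (\ref{model}), with $h$ the inverse canonical link. The true $\bb$ is fixed. The letters $c,C$ denote positive constants that may change from line to line.

\medskip\noindent{\bf Assumptions on covariates.} Throughout, the ${\bf x}_{nt}$ are non-random and uniformly bounded, the smallest eigenvalue of $n^{-1}\sum_t{\bf x}_{nt}{\bf x}_{nt}^\top$ is bounded away from zero for large $n$, and the $\mu_t$ stay in a compact subset of $(0,\infty)$.

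\medskip
The mixing coefficients of $\{Y_t\}$ are at most $\alpha(t)$. Let $\xi_t$ be functions of $(Y_{t-1},Y_t,Y_{t+1})$ and let $2<r\leq\infty$. The covariance inequality of \citet{dav} gives
\begin{equation}\label{davydov}
\Var\Big(\sum_t\xi_t\Big)\leq Cn\max_t\|\xi_t\|_r^2\qquad\mbox{if}\quad\sum_t\alpha(t)^{1-2/r}<\infty.
\end{equation}
Under the conditions of Theorems \ref{thm:tweedie} and \ref{thm:upper}, (\ref{davydov}) shows that the GLM score at $\bb$ is $O_P(\sqrt n)$. The GLM log-likelihood is concave, and near $\bb$ its non-random Hessian has eigenvalues below $-cn$. The GLM estimator therefore satisfies
\begin{equation}\label{beta}
\widehat\bb-\bb=O_P(n^{-1/2}).
\end{equation}
We put $\widehat\mu_t=h({\bf x}_{nt}^\top\widehat\bb)$.

\begin{remark}\label{rem:gamma}
Let $G_k$ be gamma with shape $k$ and scale one. For $l>k$, the beta--gamma identity states that
\begin{equation}\label{betagamma}
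\log G_k\stackrel{d}{=}\log G_l+\eta,\qquad e^\eta\sim\mathrm{Beta}(k,l-k),
\end{equation}
with independent summands. Let $\eta_t$ be independent copies of $\eta$. When $\gamma=2$, dispersion $1/k$ with latent process $\nu_t$ and dispersion $1/l$ with latent process $(l/k)\nu_te^{\eta_t}$ give the same law for the data. Thus $\phi$ is not identified for an unrestricted latent process, whatever the covariates.
\end{remark}

\section{Dispersion estimation for non-gamma responses}\label{sec:tweedie}

Model (\ref{model}) gives
\begin{equation}\label{second}
E(Y_t^2/\mu_t^2)=E(\nu_0^2)+\tau\mu_t^{\gamma-2},\qquad \tau=\phi E(\nu_0^\gamma).
\end{equation}
For $\gamma\ne2$, a regression therefore recovers $\tau$. It remains to separate $\phi$ from $E(\nu_0^\gamma)$. We do this with an unbiased estimator of the conditional variance based on one observation. The essential point is that this estimator is monotone in $\phi$.

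\begin{lemma}\label{lem:S}
Let $\gamma>1$, $\gamma\neq2$. There is a continuously differentiable, non-decreasing and non-constant function $S:(0,\infty)\to(0,1]$ such that
\[
\mathcal V(y,\phi)=y^2S(\phi y^{\gamma-2})\quad(y>0),\qquad\mathcal V(0,\phi)=0,
\]
satisfies $E\mathcal V(Y,\phi)=\phi\mu^\gamma$ whenever $Y\sim\mathrm{EF}(\mu,\phi)$.
\end{lemma}

\begin{proof}
Let $1<\gamma<2$ and $\varrho=(2-\gamma)/(\gamma-1)$. Then $Y=\sum_{i=1}^NW_i$, where $N$ is Poisson with mean $\mu^{2-\gamma}/\{\phi(2-\gamma)\}$ and the $W_i$ are independent gamma variables with shape $\varrho$ and scale $\phi(\gamma-1)\mu^{\gamma-1}$. We have $\Var(Y)=E\sum_iW_i^2$. Given $N$ and $Y>0$, the ratios $W_i/Y$ are symmetric Dirichlet. Hence we may take
\[
S=E\Big(\frac{\varrho+1}{\varrho N+1}\,\Big|\,Y=y\Big),\qquad P(N=j|Y=y)\propto\frac{x^j}{j!\,\Gamma(j\varrho)},\quad j\geq1,
\]
where $x=C_\gamma(\phi y^{\gamma-2})^{-1/(\gamma-1)}$. This conditional law has a monotone likelihood ratio in $x$, so $S$ is non-decreasing in $\phi y^{\gamma-2}$.

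Now let $\gamma>2$ and $\varrho=(\gamma-2)/(\gamma-1)$. Let $Z$ be positive stable with Laplace transform $\exp(-\theta^\varrho)$ and density $f$, which is smooth and positive on $(0,\infty)$. Then $Y=C_\gamma\phi^{-1/(\gamma-2)}Z_\theta$, where $Z_\theta$ has density $\exp(\theta^\varrho-\theta z)f(z)$ for some $\theta>0$. The function $F(z)=\int_0^zxf(x)dx$ has Laplace transform $\varrho\theta^{\varrho-2}\exp(-\theta^\varrho)$. Consequently $(1-\varrho)F(Z_\theta)/f(Z_\theta)$ is unbiased for $\Var(Z_\theta)=\varrho(1-\varrho)\theta^{\varrho-2}$, and we take
\begin{equation}\label{Sstable}
S=\frac{(1-\varrho)F(z)}{zF'(z)},\qquad z=(\phi y^{\gamma-2})^{1/(\gamma-2)}/C_\gamma.
\end{equation}
Comparing Laplace transforms shows that
\[
F(z)=\frac{\varrho}{\Gamma(1-\varrho)}\int_0^z(z-x)^{-\varrho}P(Z\leq x)dx=Cz^{1-\varrho}P(Z/B\leq z),
\]
where $B=1-U_1^{1/(1-\varrho)}$ and $U_1$ is uniform on $(0,1)$, independent of $Z$. By the representation of \citet{kan}, we may write $\varrho\log Z=\chi(U_2)-(1-\varrho)\log U_3$. Here $U_2$ is uniform on $(0,\pi)$, $U_3$ is an independent standard exponential variable, and
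\[
\chi(u)=\varrho\log\sin(\varrho u)+(1-\varrho)\log\sin\{(1-\varrho)u\}-\log\sin u.
\]
Since $\sin(bu)\geq b\sin u$ for $0<b<1$, we have $\chi''\geq0$. Thus $\log(Z/B)$ is a convex function of $(U_1,U_2,U_3)$, a vector with log-concave density. Marginals of log-concave functions are log-concave \citep{pre}, so $P(Z/B\leq e^r)$ is log-concave in $r$. It follows that $zF'(z)/F(z)$ is non-increasing and at least $1-\varrho$. By (\ref{Sstable}), $S$ is non-decreasing and at most one.

In either case, a constant $S$ would give $\phi\mu^\gamma=S(\mu^2+\phi\mu^\gamma)$ for all $\mu$, which forces $\gamma=2$.
\end{proof}

For $\gamma=0$ set $\mathcal V(y,\phi)=\phi$. Let $\widehat\tau$ be the slope in the least squares regression of $Y_t^2/\widehat\mu_t^2$ on $1$ and $\widehat\mu_t^{\gamma-2}$. We estimate $\phi$ by a positive zero of
\[
F_n(\varphi)=n^{-1}\sum_{t=1}^n\{\mathcal V(Y_t,\varphi)-\widehat\tau\widehat\mu_t^\gamma\}.
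\]

\begin{theorem}\label{thm:tweedie}
Let $\gamma=0$, or $\gamma>1$ with $\gamma\neq2$. Assume that the sample variance of $\mu_1,\ldots,\mu_n$ is bounded away from zero for large $n$. Assume also that $\sup_{n,t}E|Y_t|^r<\infty$ and $\sum_t\alpha(t)^{1-4/r}<\infty$ for some $r>4$. Then $F_n$ has a positive zero with probability tending to one, and any such zero satisfies $\widehat\phi-\phi=O_P(n^{-1/2})$.
\end{theorem}

\begin{proof}
With the true $\mu_t$, the slope is $\sum_tc_tY_t^2$ with $\max_t|c_t|=O(n^{-1})$, and it is unbiased for $\tau$ by (\ref{second}). By (\ref{beta}), using $\widehat\mu_t$ changes the $c_t$ by $O_P(n^{-3/2})$, uniformly in $t$. Hence (\ref{davydov}) gives $\widehat\tau-\tau=O_P(n^{-1/2})$. This settles $\gamma=0$.

For $\gamma>1$ we have $E\mathcal V(Y_t,\phi)=\tau\mu_t^\gamma$ and $0\leq\mathcal V(Y_t,\phi)\leq Y_t^2$, so $F_n(\phi)=O_P(n^{-1/2})$. By Lemma \ref{lem:S}, there are an open interval $I\subset(0,\infty)$ and a neighbourhood of $\phi$ on whose product $\partial_\varphi\mathcal V\geq c$. The $\mbox{EF}(\mu,\phi)$ probability of $I$ is positive and continuous in $\mu$, so $\inf_{n,t}P(Y_t\in I)>0$. By (\ref{davydov}), with probability tending to one a fixed positive fraction of the $Y_t$ fall in $I$. On that event $F_n'\geq c$ on the neighbourhood of $\phi$. Since $F_n$ is continuous and non-decreasing on $(0,\infty)$, both claims follow.
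\end{proof}

\section{Asymptotic behaviour of the estimator for gamma responses}\label{sec:upper}

From now on $\gamma=2$, and $k=1/\phi$ lies in a given interval $[k_0,k_1]$ with $0<k_0<k_1$. Put
\[
X_t=\log(\phi\nu_t),\qquad T_t=\log(Y_t/\mu_t)=X_t+\log G_{k,t},
\]
where the $G_{k,t}$ are independent copies of $G_k$, independent of $\{X_t\}$. Suppose that $\{X_t\}$ is a stationary Markov chain with marginal density $p$. With $a(x)=\exp(-e^x)$, define
\[
u_\pm(x)=E\{a(T_{\pm1})|X_0=x\},\qquad f_{ij}=p\,u_-^i\,u_+^j,\quad i,j\in\{0,1\}.
\]
By the Markov property, $f_{ij}(x)=p(x)E\{a(T_{-1})^ia(T_1)^j|X_0=x\}$. The matrix $(f_{ij}(x))$ has determinant zero. We shall estimate $k$ as the shape whose deconvolution makes this determinant vanish.

Write $f^*(\omega)=\int e^{\ii\omega x}f(x)dx$, $\jb\omega=1+|\omega|$ and $w(x)=e^{-x^2/2}$. For $A\geq0$, $s>0$, $q>2$ and $L>0$, let $\mathcal C=\mathcal C(A,s,q,L)$ be the class of these models that satisfy $E(\nu_0)=1$ and the following conditions.

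\medskip
(C1) $\alpha(t)\leq Le^{-t/L}$, $E|X_0|\leq L$, and $P(\nu_0>x)\leq Lx^{-q}$ for $x>0$.

\smallskip
(C2) $\cov\{a(T_{-1}),a(T_1)\}\geq1/L$, and, for independent copies $X,X'$ of $X_0$,
\[
W=\{u_-(X)-u_-(X')\}\{u_+(X)-u_+(X')\}\geq0\quad\mbox{almost surely}.
\]

(C3) For $i,j\in\{0,1\}$,
\[
\int\jb\omega^{2s}\big\{|f_{ij}^*(\omega)|^2+e^{2A|\omega|}|(wf_{ij})^*(\omega)|^2\big\}d\omega\leq L.
\]

Remark \ref{rem:gamma}, applied to independent $\nu_t$, shows that some dependence condition is needed. The inequality $W\geq0$ holds for every reversible chain, since then $u_-=u_+$. It also holds for every totally positive transition density, since then both functions are non-increasing. For $A=0$, (C3) is a Sobolev condition. For $A>0$, it also requires $wf_{ij}$ to extend analytically to the strip $|\mbox{Im}\,x|<A$, which is the sector $|\arg\nu|<A$ on the original scale.

Put $\kappa=2A/(2A+\pi)$ and $d=2k_0+q-1>1$. The minimax rate will be
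\begin{equation}\label{rate}
r_n=\begin{cases}n^{-\kappa}(\log n)^{-2s(1-\kappa)-\kappa d},&0\leq A<\pi/2,\\ n^{-1/2},&A\geq\pi/2.\end{cases}
\end{equation}
It comes from balancing $m(\omega)=\jb\omega^se^{A|\omega|}$ against $v(\omega)=\jb\omega^{-d/2}e^{\pi|\omega|/2}$. Indeed, for $A<\pi/2$,
\begin{equation}\label{balance}
M_n=\frac{\log n+(d-2s)\log\log n}{2A+\pi}\quad\mbox{satisfies}\quad m(M_n)v(M_n)\asymp\sqrt n,\quad m(M_n)^{-2}\asymp r_n.
\end{equation}

\noindent{\bf The estimator.} The characteristic function of $\log G_l$ is $g_l(\xi)=\Gamma(l+\ii\xi)/\Gamma(l)$. For $l\in K=[k_0/2,2k_1]$, define the deconvolution kernel
\[
\psi_{\omega,l}(y)=\frac1{\sqrt{2\pi}}\int\frac{w(\xi-\omega)e^{\ii\xi y}}{g_l(\xi)}d\xi,\qquad\mbox{so that}\quad E\{\psi_{\omega,k}(T_t)|X_t\}=w(X_t)e^{\ii\omega X_t}.
\]
With $\widehat T_t=\log(Y_t/\widehat\mu_t)$, let
\[
\widehat\theta_{ij}(\omega,l)=\frac1{n-2}\sum_{t=2}^{n-1}a(\widehat T_{t-1})^i\,\psi_{\omega,l}(\widehat T_t)\,a(\widehat T_{t+1})^j.
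\]
For an array of functions $\zeta=(\zeta_{ij})$, write $\|\zeta\|_M$ for its $L^2[-M,M]$ norm, and set
\[
D_M(\zeta)=\frac1{2\pi}\mbox{Re}\int_{-M}^M(\zeta_{11}\overline{\zeta_{00}}-\zeta_{10}\overline{\zeta_{01}})d\omega,\qquad\widehat Q(l)=D_M\{\widehat\theta(\cdot,l)\}.
\]
Let $\widehat k$ be the largest zero of $\widehat Q$ in $K$, or $k_0$ if there is none, and put $\widehat\phi=1/\widehat k$. We use $M=M_n$ when $0<A<\pi/2$, and $M=(\log n)/(2\pi)$ otherwise. In all cases $e^{\pi M}\leq n^{1-c}$ for large $n$.

For fixed $l$, $\widehat Q(l)$ is a quadratic deconvolution statistic of the kind studied by \citet{but} for known noise. In the rest of this section, constants and stochastic orders are uniform over $\mathcal C$.

Let $\Xi_{ij,t}(\omega,l)$ be the summand of $\widehat\theta_{ij}$ with $T$ in place of $\widehat T$. Denote its average by $\widetilde\theta_{ij}$. Its mean is
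\begin{equation}\label{theta}
\theta_{ij}(\omega,l)=\frac1{\sqrt{2\pi}}\int w(\xi-\omega)f_{ij}^*(\xi)\frac{g_k(\xi)}{g_l(\xi)}d\xi.
\end{equation}
We first study $Q(l)=D_\infty\{\theta(\cdot,l)\}$. We use Stirling's formula in the form
\begin{equation}\label{stirling}
|g_l(\xi-\ii\lambda)|\asymp\jb\xi^{l+\lambda-1/2}e^{-\pi|\xi|/2},\qquad|\partial_l^r\log g_l(\xi)|\leq C\log(2+|\xi|),\quad r=1,2.
\end{equation}
These bounds hold uniformly for real $\xi$, $l\in K$, and $l+\lambda$ in a compact subset of $(0,\infty)$.

\begin{lemma}\label{lem:Q}
There is $\epsilon_0>0$ such that the following holds on $K_k=[k-\epsilon_0,2k_1]\subset K$. We have $Q(k)=0$, $|Q''|\leq C$, and $Q(l)/(l-k)\geq c$ for $l\neq k$. Moreover, $|\partial_lD_M\{\theta(\cdot,l)\}-Q'(l)|\leq CM^{-s}$.
\end{lemma}

\begin{proof}
Take $\epsilon_0\leq\min(s/4,k_0/2)$. By (\ref{stirling}), $|\partial_l^r(g_k/g_l)(\xi)|\leq C\jb\xi^{s/2}$ on $K_k$ for $r\leq2$. Young's inequality in (\ref{theta}), with (C3) and $\jb\omega\leq\jb\xi\jb{\omega-\xi}$, gives
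\begin{equation}\label{thetabound}
\int\jb\omega^s|\partial_l^r\theta_{ij}(\omega,l)|^2d\omega\leq C,\qquad r=0,1,2.
\end{equation}
This proves the bound on $Q''$ and the last assertion. Since $\theta_{ij}(\cdot,k)=(wf_{ij})^*$, Parseval's identity gives $Q(k)=\int w^2(f_{11}f_{00}-f_{10}f_{01})=0$.

For $l>k$, the ratio $g_k/g_l$ is the characteristic function of $\eta$ in (\ref{betagamma}), whose density is
\begin{equation}\label{b}
b(x)=(l-k)\frac{\Gamma(l)}{\Gamma(k)\Gamma(l-k+1)}e^{kx}(1-e^x)^{l-k-1},\qquad x<0.
\end{equation}
Thus $\theta_{ij}(\cdot,l)=\{w\cdot(f_{ij}*b)\}^*$. Parseval's identity and symmetrisation yield
\[
Q(l)=\frac12E\Big\{W\int w(z)^2b(z-X)b(z-X')dz\Big\}.
\]
Here $0\leq W\leq1$ and $E(W)=2\cov\{a(T_{-1}),a(T_1)\}\geq2/L$. Consider the event that $|X|,|X'|\leq R$ and $|X-X'|\geq1/R$. Its complement has probability at most $2(L+\|p\|_2^2)/R$. We can therefore fix $R$ so that the event contributes at least $1/L$ to $E(W)$.

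For a pair $x<x'$ in this event, the inner integral equals $E\{w(x+\eta)^2b(x-x'+\eta)\}$. By (\ref{b}), $P(\eta\geq-1)\geq c$, and $b\geq c(l-k)$ on $[-2R-1,-1/R]$. Hence $Q(l)\geq c(l-k)$. In particular $Q'(k)\geq c$. Since $|Q''|\leq C$, reducing $\epsilon_0$ gives the claim for $l<k$.
\end{proof}

Below, an omitted argument $l$ means $l=k$. Define the linear functional
\[
\Lambda_M(\zeta)=\frac1{2\pi}\mbox{Re}\int_{-M}^M\sum_{i,j}(-1)^{i+j}\zeta_{ij}\overline{\theta_{1-i,1-j}}\,d\omega,
\]
so that $D_M(\theta+\zeta)=D_M(\theta)+\Lambda_M(\zeta)+D_M(\zeta)$.

\begin{lemma}\label{lem:stoch}
We have $\sup_{K_k}|\widehat Q'-Q'|=o_P(1)$, and
\begin{gather}
E|\widetilde\theta_{ij}(\omega)-\theta_{ij}(\omega)|^2\leq Cv(\omega)^2/n,\label{var}\\
\widehat Q(k)=\Lambda_M(\widetilde\theta-\theta)+O_P\{m(M)^{-2}+v(M)^2/n\}+o_P(n^{-1/2}).\label{expansion}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{stirling}), for $|\omega|\leq M$, the derivatives of $\psi_{\omega,l}(y)$ of order at most two in each of $y$ and $l$ are bounded by a quantity of the form $B_M=CM^Ce^{\pi M/2}$. Any such quantity is $o(\sqrt n)$. The derivatives of $a$ are bounded. By (\ref{beta}),
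\begin{equation}\label{That}
\widehat T_t-T_t={\bf z}_t^\top(\widehat\bb-\bb)+O_P(n^{-1})
\end{equation}
uniformly in $t$, with ${\bf z}_t$ bounded and non-random.

Apply the mean value theorem to $\widehat\theta-\widetilde\theta$. To $\widetilde\theta-\theta$, apply (\ref{davydov}) together with the inequality $\sup_K\|\zeta\|_M\leq C\int_K(\|\zeta\|_M+\|\partial_l\zeta\|_M)dl$. This gives
\[
\sup_{l\in K}\|\partial_l^r(\widehat\theta-\theta)(\cdot,l)\|_M=O_P(B_M/\sqrt n)=o_P(1),\qquad r=0,1.
\]
The first assertion follows from (\ref{thetabound}) and Lemma \ref{lem:Q}.

Since $1/g_k$ is entire, the integral defining $\psi_{\omega,k}$ can be taken along either $\mathbb R$ or $\mathbb R-\ii q$. By (\ref{stirling}),
\[
|\psi_{\omega,k}(y)|\leq C\jb\omega^{1/2-k}e^{\pi|\omega|/2}\min\{1,(e^y/\jb\omega)^q\}.
\]
Condition (C1) gives $P(e^{T_t}>x)\leq Cx^{-q}$. The squared minimum, evaluated at $T_t$, therefore has mean at most $C\jb\omega^{-q}$, and so $E|\Xi_{ij,t}(\omega)|^2\leq Cv(\omega)^2$. This controls the covariances at lags up to two. At lags $r\geq3$, the two summands are independent given the latent process, and their conditional means are bounded by one. Their covariance is then at most $C\alpha(r-2)$ in modulus. Since $\inf v>0$, (\ref{var}) follows.

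It remains to account for $\widehat\bb$ at $l=k$. Expand $\widehat\theta-\widetilde\theta$ to first order using (\ref{That}), and replace the derivatives of the summands by their means using (\ref{davydov}). We obtain
\begin{equation}\label{plugin}
\|\widehat\theta-\widetilde\theta-e_n\dot\theta\|_M=O_P(B_M/n)=o_P(n^{-1/2}),\qquad e_n=n^{-1}\sum_t{\bf z}_t^\top(\widehat\bb-\bb).
\end{equation}
Here $\dot\theta$ is the derivative at $\epsilon=0$ of the mean of $\Xi_t$ when every $T_t$ is replaced by $T_t+\epsilon$. That mean is $e^{\ii\omega\epsilon}\{w(\cdot+\epsilon)f_{ij}^\epsilon\}^*(\omega)$, where $f_{ij}^\epsilon$ is defined with $a(\cdot+\epsilon)$ in place of $a$. Hence
\[
\dot\theta_{ij}=\ii\omega\theta_{ij}+(w'f_{ij}+w\dot f_{ij})^*,\qquad|\dot f_{ij}|\leq Cp,\qquad\|\dot\theta\|_M\leq CM.
\]
The first term is annihilated by $\Lambda_M$, because the resulting integrand is purely imaginary. The second is annihilated by $\Lambda_\infty$, because $\int w(x+\epsilon)^2\det(f_{ij}^\epsilon(x))dx=0$ for every $\epsilon$. By (\ref{thetabound}), $\Lambda_M(\dot\theta)\to0$.

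Now (\ref{plugin}) gives $\Lambda_M(\widehat\theta-\widetilde\theta)=o_P(n^{-1/2})$ and $\|\widehat\theta-\widetilde\theta\|_M^2=O_P(M^2/n)$. Also $\|\widetilde\theta-\theta\|_M^2=O_P\{v(M)^2/n\}$ by (\ref{var}), and $|D_M(\theta)|\leq Cm(M)^{-2}$ by (C3) and $Q(k)=0$. Substituting in the expansion of $D_M(\theta+\zeta)$ with $\zeta=\widehat\theta-\theta$ proves (\ref{expansion}).
\end{proof}

\begin{theorem}\label{thm:upper}
For gamma responses, $\widehat\phi-\phi=O_P(r_n)$ uniformly over $\mathcal C(A,s,q,L)$. If $A\geq\pi/2$, then at each member of this class
\[
\sqrt n(\widehat\phi-\phi)\stackrel d\longrightarrow N\Big(0,\ \frac{\phi^4}{Q'(k)^2}\sum_{t\in\mathbb Z}\cov(\xi_0,\xi_t)\Big),\qquad\xi_t=\Lambda_\infty(\Xi_t).
\]
The limit is the same as when $\bb$ is known.
\end{theorem}

\begin{proof}
By (\ref{var}), (C3), and the Minkowski and Cauchy--Schwarz inequalities,
\begin{equation}\label{linear}
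E\{\Lambda_M(\widetilde\theta-\theta)^2\}\leq\frac Cn\Big(\sum_{i,j}\int_{-M}^Mv|\theta_{ij}|\Big)^2\leq\frac Cn\int_{-M}^M\frac{v^2}{m^2}.
\end{equation}
If $0<A<\pi/2$, the last integral is $O\{v(M)^2/m(M)^2\}$, and every term in (\ref{expansion}) is $O_P(r_n)$ by (\ref{balance}). If $A=0$, then $m(M)^{-2}\asymp r_n$ and the other terms are $O_P(n^{-1/4})$. If $A\geq\pi/2$, the integral is bounded because $d>1$, and both $m(M)^{-2}$ and $v(M)^2/n$ are $o(n^{-1/2})$. Thus $\widehat Q(k)=O_P(r_n)$ in all cases.

By Lemmas \ref{lem:Q} and \ref{lem:stoch}, with probability tending to one, $\{\widehat Q(l)-\widehat Q(k)\}/(l-k)\geq c$ throughout $K_k\setminus\{k\}$. Since $\widehat Q(k)=o_P(1)$, the function $\widehat Q$ then has a zero in $K_k$, and all its zeros there are within $|\widehat Q(k)|/c$ of $k$. These include the largest zero in $K$. The rate follows.

Let $A\geq\pi/2$. The mean value theorem now gives
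\[
\sqrt n(\widehat k-k)=-\sqrt n\,\Lambda_M(\widetilde\theta-\theta)/Q'(k)+o_P(1).
\]
Since $\int v|\theta_{ij}|<\infty$, the integral defining $\xi_t$ converges in mean square. The argument for (\ref{var}) shows that its autocovariances are summable. For fixed $M_0$, the sequence $\Lambda_{M_0}(\Xi_t)$ is bounded and stationary with summable mixing coefficients, so it obeys the central limit theorem \citep{ibr}. As in (\ref{linear}), for $M_0\leq M\leq\infty$,
\[
nE\{(\Lambda_M-\Lambda_{M_0})(\widetilde\theta-\theta)\}^2\leq C\int_{|\omega|>M_0}\jb\omega^{-d}d\omega.
\]
Letting $M_0\to\infty$ gives the normal limit and identifies its variance. The delta method transfers it to $\widehat\phi=1/\widehat k$.
\end{proof}

\section{Minimax lower bound}\label{sec:lower}

Raising the shape from $k$ to $k+\Delta$ in (\ref{betagamma}) replaces $X_t$ by $X_t+\eta_t$, which in general is not Markov. Its defect is a determinant of order $\Delta$. We cancel this defect by a rapid oscillation of amplitude $\sqrt\Delta$, whose square has the required local mean. The gamma noise then hides the oscillation. Correcting a quadratic constraint by oscillations is an idea familiar from the work of \citet{nash} on isometric embeddings.

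Let $p$ be a density and let $u$ satisfy $|u|\leq1/2$ and $\int pu=0$. Denote by $(k,p,u)$ the model with shape $k$ in which $\{X_t\}$ is the stationary chain with transition density
\[
p(x')\{1+u(x)u(x')\}.
\]
This chain is reversible. Its transition density is at least $3p(x')/4$, so $\alpha(t)\leq4^{-t}$. Put $\mathcal K_kf(y)=Ef(y-\log G_k)$ and $N_j=\mathcal K_k(pu^j)$ for $j=0,1,2$.

\begin{lemma}\label{lem:KL}
Suppose that two such models have functions $N_j$ and $\widetilde N_j$ with $N_0=\widetilde N_0$. The Kullback--Leibler divergence between their laws of $(T_1,\ldots,T_n)$ is at most $Cn\mathcal E$, where $C$ is absolute and
\[
\mathcal E=\sum_{j=1}^2\int\frac{(N_j-\widetilde N_j)^2}{N_0}.
\]
\end{lemma}

\begin{proof}
Let $z_0=0$ and $z_t=E\{u(X_t)|T_1,\ldots,T_t\}$. The conditional density of $T_t$ given its past is $N_0+z_{t-1}N_1$, and Bayes' rule gives
\[
z_t=\frac{N_1(T_t)+z_{t-1}N_2(T_t)}{N_0(T_t)+z_{t-1}N_1(T_t)}.
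\]
Define $\widetilde z_t$ by the corresponding recursion for the second model, applied to the same data. In both models $|z_t|\leq1/2$, $N_1^2\leq N_0N_2$ and $N_2\leq N_0/4$. The denominators are thus at least $3N_0/4$, and the derivative of the recursion in $z_{t-1}$ lies in $[0,4/9]$. Therefore
\[
|z_t-\widetilde z_t|\leq\frac49|z_{t-1}-\widetilde z_{t-1}|+C\sum_{j=1}^2\frac{|N_j-\widetilde N_j|}{N_0}(T_t).
\]
Since $T_t$ has density $N_0$, Minkowski's inequality gives $E|z_t-\widetilde z_t|^2\leq C\mathcal E$. The divergence between the two conditional densities of $T_t$ is bounded by their $\chi^2$ distance, which is at most $C(|z_{t-1}-\widetilde z_{t-1}|^2+\mathcal E)$. The chain rule completes the proof.
\end{proof}

We now choose the first model. Let $k=k_0$, $\lambda=k/4$ and $H=A+\pi$. For a small $\epsilon>0$, define on the strip $\mathbb S=\{z:|\mbox{Im}\,z|<2H\}$
\[
\varsigma(z)=\frac{e^{\epsilon(z-x_0)}}{1+e^{\epsilon(z-x_0)}},\qquad p(z)\propto\frac{e^{\lambda z}}{\{1+e^{\epsilon(z-x_0)}\}^{(\lambda+q)/\epsilon}},\qquad u=\frac14\Big(\varsigma-\int_{\mathbb R}p\varsigma\Big).
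\]
Here $p$ is normalised to be a density on $\mathbb R$, and $x_0$ is chosen so that $k\int e^xp(x)dx=1$. If $4\epsilon H\leq\pi$, these functions are holomorphic on $\mathbb S$, with $|\varsigma|\leq1$ and $|1-\varsigma|\leq1$. Write $x=\mbox{Re}\,z$. Since $(\log p)'=\lambda-(\lambda+q)\varsigma$,
\begin{equation}\label{p}
|p(z)|\asymp p(x),\qquad e^{-qr}\leq p(x+r)/p(x)\leq e^{\lambda r}\quad(r\geq0).
\end{equation}
Let $l=k+\Delta$ with $0<\Delta\leq1$, let $\eta$ be as in (\ref{betagamma}), and put
\[
\bar f_j(z)=E\{(pu^j)(z-\eta)\},\qquad\bar p=\bar f_0,\qquad J=\bar f_0\bar f_2-\bar f_1^2.
\]

\begin{lemma}\label{lem:J}
One can fix $\epsilon$ so that the following holds for all small $\Delta$. The $\bar f_j$ are holomorphic on $\mathbb S$, with $|\bar f_j(z)|\leq Cp(x)$ and $|\bar p(z)|\geq cp(x)$. The function $J$ has a holomorphic square root on $\mathbb S$ that is positive on $\mathbb R$, and $|J(z)|\leq C\Delta p(x)^2$.
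\end{lemma}

\begin{proof}
Formula (\ref{b}) gives $E(|\eta|^re^{k|\eta|/2})\leq C\Delta$ for $r=1,2,3$, and $Ee^{k|\eta|/2}\leq C$. With (\ref{p}), this shows that the $\bar f_j$ are holomorphic and that $|\bar f_j(z)-(pu^j)(z)|\leq C\Delta p(x)$. The first assertions follow.

Let $\eta'$ be an independent copy of $\eta$ and put $p_1=p\varsigma(1-\varsigma)$. Symmetrisation and the subtraction formula for $\tanh$ give
\[
J(z)=\frac18E\big[p_1(z-\eta)p_1(z-\eta')\sinh^2\{\epsilon(\eta-\eta')/2\}\big].
\]
In the rest of this proof, constants do not depend on $\epsilon$. We have $|(\log p_1)''|\leq C\epsilon$ on $\mathbb S$. Hence $8J(z)/p_1(z)^2=E(Re^\zeta)$, where
\[
R=\frac{p_1(x-\eta)p_1(x-\eta')}{p_1(x)^2}\sinh^2\frac{\epsilon(\eta-\eta')}2\geq0,\qquad|\zeta|\leq C\epsilon(|\eta|+|\eta'|).
\]
On $\mathbb R$, $(\log p_1)'$ lies in $[-q-\epsilon,\lambda+\epsilon]$. For small $\epsilon$, the moment bounds therefore give
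\[
E(R)\leq C\epsilon^2\Delta,\qquad E(R|e^\zeta-1|)\leq C\epsilon^3\Delta.
\]
The event $\{\eta\geq-1,\ -3\leq\eta'\leq-2\}$ has probability at least $c\Delta$, so $E(R)\geq c\epsilon^2\Delta$. For $\epsilon$ small enough, $|J|\asymp\epsilon^2\Delta|p_1|^2$ on $\mathbb S$. Thus $J$ has no zeros in this simply connected domain. It is positive on $\mathbb R$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
For gamma responses, fix $A\geq0$, $s>0$ and $q>2$. For all sufficiently large $L$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\phi}\ \sup_{\mathcal C(A,s,q,L)}P(|\widetilde\phi-\phi|\geq cr_n)>0,
\]
where the infimum is over all estimators. This holds even if $\bb$ is known and the chain is known to be reversible. Hence (\ref{rate}) is the minimax rate, and it equals $n^{-1/2}$ if and only if $A\geq\pi/2$.
\end{theorem}

\begin{proof}
By the two-point method \citep[Theorem 2.2]{tsy}, it suffices to find two reversible members of $\mathcal C$ whose dispersions differ by at least $cr_n$ and whose Kullback--Leibler divergence is bounded. Suppose first that $A<\pi/2$. In this proof take $M=M_n$, also when $A=0$, and put $\Delta=m(M)^{-2}\asymp r_n$.

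\emph{Construction.} Define
\[
U(x)=\frac{\bar f_1(x)+\sqrt{2J(x)}\cos(Mx+\vartheta)}{\bar p(x)}.
\]
Choose $\vartheta$ so that $\int\sqrt{J(x)}\cos(Mx+\vartheta)dx=0$. This is possible because the integral changes sign when $\pi$ is added to $\vartheta$. Then $\int\bar pU=0$, and $|U|\leq1/4+C\sqrt\Delta\leq1/2$ for large $n$. We compare $(k,p,u)$ with $(l,\bar p,U)$. Both have $E(\nu_0)=1$, since $Ee^\eta=k/l$. The definition of $J$ gives the exact identities
\begin{align*}
\bar pU&=\bar f_1+\sqrt{2J}\cos(Mx+\vartheta),\\
\bar pU^2&=\bar f_2+\frac{2\bar f_1\sqrt{2J}}{\bar p}\cos(Mx+\vartheta)+\frac J{\bar p}\cos(2Mx+2\vartheta).
\end{align*}
By Lemma \ref{lem:J}, each $\bar pU^j-\bar f_j$ is therefore a sum of at most four terms
\begin{equation}\label{terms}
\Delta^{|r|/2}F(x)e^{\ii rMx},\qquad r\in\{\pm1,\pm2\},
\end{equation}
where $F$ is holomorphic on $\mathbb S$ and $|F(z)|\leq Cp(x)$. For any such $F$, shifting the contour gives
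\begin{equation}\label{decay}
|(wF)^*(\xi)|+|(e^{\tau\,\cdot}F)^*(\xi)|\leq Ce^{-H|\xi|},\qquad\tau\in\{-\lambda/2,\,0,\,q/2\}.
\end{equation}

\emph{Divergence.} By (\ref{betagamma}), $N_j=\mathcal K_l\bar f_j$, whereas $\widetilde N_j=\mathcal K_l(\bar pU^j)$. In particular $N_0=\widetilde N_0$. By (\ref{p}), $N_0\geq cp$, so $1/N_0(y)\leq C(e^{qy}+e^{-\lambda y})$. For $\tau=q/2$ and $\tau=-\lambda/2$, Parseval's identity, (\ref{stirling}) and (\ref{decay}) give
\begin{align*}
\int\big|\mathcal K_l(Fe^{\ii rM\cdot})(y)\big|^2e^{2\tau y}dy&\leq C\int e^{-2H|\xi+rM|}\jb\xi^{2l+q-1}e^{-\pi|\xi|}d\xi\\
&\leq CM^{d+2\Delta}e^{-\pi M},
\end{align*}
where we used $2H>\pi$. Since $M^{2\Delta}\to1$, we get $\mathcal E\leq C\Delta/v(M)^2\leq C/n$ by (\ref{balance}). Lemma \ref{lem:KL} shows that the divergence is bounded.

\emph{Membership of $\mathcal C$.} Condition (C1) follows from $\alpha(t)\leq4^{-t}$ and
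\[
\bar p(x)\leq Cp(x)\leq C\min(e^{\lambda x},e^{-qx}).
\]
In the first model, $u_\pm=c_0+c_1u$ with $c_j=\int aN_j$, and the covariance in (C2) is $c_1^2\int N_2$. It is positive, because $u$ is strictly increasing and $E\{a(T_0)|X_0=x\}$ is strictly decreasing. The same formulae hold in the second model with $U$ and $\widetilde N_j$. Since $\|N_j-\widetilde N_j\|_1\leq\sqrt{\mathcal E}\to0$, both models satisfy (C2) for large $L$ and $n$.

In both models, the $f_{ij}$ are linear combinations, with bounded coefficients, of terms of the form (\ref{terms}), now allowing $r=0$. We have $m(\xi+\xi')\leq m(\xi)m(\xi')$ and $H>A$. By (\ref{decay}), the integral in (C3) for one such term is at most
\[
C\Delta^{|r|}m(rM)^2\leq C\{\Delta m(M)^2\}^{|r|}=C.
\]
This proves (C3), and the theorem for $A<\pi/2$.

For $A\geq\pi/2$, keep the process $\{\nu_t\}$ of the first model and change the shape to $l=k+n^{-1/2}$. This translates $X_t$ by $\log(k/l)$, and the same verification places both models in $\mathcal C$. Conditioning on the latent process bounds their divergence by $n$ times the divergence between $G_k/k$ and $G_l/l$. The latter is $O(1/n)$.
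\end{proof}

\begin{remark}
For $A<\pi/2$, the two models have the same value of $E(Y_t^2/\mu_t^2)=(1+\phi)E(\nu_0^2)$. Their latent variances therefore differ by at least $cr_n$, and the lower bound also applies to estimation of $\Var(\nu_t)$.
\end{remark}

\section{Applications to three latent processes}\label{sec:examples}

We check the conditions for the processes used by \citet{bc}.

\medskip\noindent{\bf Log-normal AR(1).} Here $\log\nu_t$ is a Gaussian AR(1) process with $N(-\sigma^2/2,\sigma^2)$ marginals and coefficient $\rho$, where $0<|\rho|<1$.

\medskip\noindent{\bf Gamma AR(1).} This is the reversible chain of \citet{sim}, with gamma marginals of mean one and variance $\sigma^2$. For $0<\rho<1$, its transitions satisfy
\begin{equation}\label{gar}
E(e^{-r\nu_1}|\nu_0)=\{1+\sigma^2(1-\rho)r\}^{-1/\sigma^2}\exp\Big\{-\frac{\rho r\nu_0}{1+\sigma^2(1-\rho)r}\Big\}.
\end{equation}

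\noindent{\bf Squared ARCH(1).} Here $\nu_t=(1-\rho+\rho\nu_{t-1})\varepsilon_t^2$, with independent standard normal $\varepsilon_t$ and $0<\rho<1/\sqrt3$.

\begin{theorem}\label{thm:examples}
For gamma responses with $k\in[k_0,k_1]$, each of these processes gives a member of $\mathcal C(\pi/2,1,q,L)$ for some $q>2$ and $L$. The estimator with $M=(\log n)/(2\pi)$ is therefore $\sqrt n$-consistent and asymptotically normal under all three. The gamma AR(1) process belongs to no class with $A>\pi/2$.
\end{theorem}

\begin{proof}
The three chains are geometrically mixing by the standard drift and minorisation criterion \citep[Chapters 15--16]{mt}. One uses the drift function $1+|\log\nu|$ for the first and $1+\nu$ for the others. In each case $E|\log\nu_0|<\infty$, and $E(\nu_0^q)<\infty$ for some $q>2$. For ARCH, the latter follows from $E(\rho\varepsilon_0^2)^2=3\rho^2<1$ by continuity in the exponent. Thus (C1) holds.

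The first two chains are reversible with $u_+$ strictly monotone. The ARCH transition density is strictly totally positive of order two, so $u_-$ and $u_+$ are both strictly decreasing. This gives (C2).

For (C3), we show that each $f=f_{ij}$ satisfies $f,f'\in L^2(\mathbb R)$ and is holomorphic on $|\mbox{Im}\,z|<\pi/2$, with
\begin{equation}\label{growth}
|f(z)|+|f'(z)|\leq Ce^{C|x|}.
\end{equation}
Then $wf$ and $(wf)'$ have bounded $L^2$ norms on the horizontal lines of this strip. Parseval's identity on these lines gives (C3) with $A=\pi/2$ and $s=1$.

In the log-normal case $p$ is Gaussian, and $u_\pm$ are Gaussian convolutions of bounded functions. They are entire and bounded, with their derivatives, on every horizontal strip. The claim follows.

In the other two cases we have
\begin{equation}\label{mixture}
f_{ij}(x)=e^{bx}\int_0^\infty\exp(-re^x)\,\Pi_{ij}(dr),
\end{equation}
where $b>0$ and $\Pi_{ij}$ is a finite positive measure with finite first moment. For gamma AR(1), $p$ has this form with $b=1/\sigma^2$. Averaging (\ref{gar}) over $r=\phi G_k$ shows that $u_\pm$ has the same form with $b=0$, and the form is preserved by products. For ARCH, write $S_0=\phi(1-\rho+\rho\nu_{-1})\geq\phi(1-\rho)$. Then
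\begin{align*}
(pu_-^i)(x)&=e^{x/2}E\big[a(T_{-1})^i(2\pi S_0)^{-1/2}\exp\{-e^x/(2S_0)\}\big],\\
u_+(x)&=E\exp\big[-G_k\varepsilon_1^2\{\phi(1-\rho)+\rho e^x\}\big],
\end{align*}
which gives (\ref{mixture}) with $b=1/2$.

Since $\mbox{Re}\,e^z>0$ in the strip, (\ref{mixture}) implies holomorphy and (\ref{growth}). It also expresses $f_{ij}$ as a mixture of translates of $\exp(bx-e^x)$. The mixing mass is finite because $\int f_{ij}\leq1$, so $f_{ij},f_{ij}'\in L^2(\mathbb R)$.

Finally, for gamma AR(1), $|p(x+\ii y)|\propto\exp(bx-re^x\cos y)$ for some $r>0$. Thus $wp$ is not square integrable on lines with $y$ slightly above $\pi/2$, and (C3) fails for every $A>\pi/2$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Under the stated conditions, the dispersion of a latent-process GLM with a power variance function can be estimated without a parametric latent model. Outside the gamma family, variation in the regression mean supplies the information. In the gamma family covariates cannot supply it, but Markov dependence can. The precision is then given by (\ref{rate}), and analyticity on a half-plane is the exact threshold for the parametric rate within the classes considered.

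The results concern rates and limiting distributions. We do not claim that the estimators have the smallest asymptotic variance, and we have not studied their finite-sample behaviour. For $0<A<\pi/2$, the cut-off uses the constants of the class. Adaptation in that range, and latent chains of higher order, are left open.

\end{document}
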